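# Leakage Certification from a Single Inequality: A Short Proof of the HI and PI Bounds for Discrete Leakages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bronchain, Hendrickx, Massart, Olshevsky and Standaert (Crypto 2019) showed how to bound the *Mutual Information* (MI) between a uniform secret and a finite-valued leakage, given independent measurements in prescribed numbers for each value of the secret. Their main theorem says that the expected *empirical Hypothetical Information* (eHI) lies above the MI and descends to it as measurements accumulate. A second theorem says that the *Perceived Information* (PI) of any model lies below the MI. We give a short, self-contained proof of the main theorem by reducing it to the elementary inequality behind the second one. The reduction rests on one observation: a histogram model has the same expected score on an initial part of its profiling set as on the whole set. The convexity of the MI, Jensen's inequality and leave-one-out decompositions are not needed. The same lines cover any known prior and unequal prescribed sample counts, and give convergence both almost surely and in mean.

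## 1 Introduction

**State-of-the-art.** A side-channel evaluator wants to know how much a physical leakage $L$ reveals about a secret value $Y$. The Mutual Information (MI) measures this, but it depends on a distribution that the evaluator can only sample. One therefore fits a model and computes a substitute. The Perceived Information (PI) scores the model against the device [12], and the Hypothetical Information (HI) scores it against itself. Deciding how far a fitted model can be trusted is the problem of leakage certification [5].

Bronchain et al. [2] gave a quantitative answer for uniform $Y$ and finite-valued $L$. Let $\mathrm{eHI}_n$ be the HI of the histograms built from $n$ independent measurements per value of $Y$. Their main result [2, Theorem 2] is

$$\mathsf{E}(\mathrm{eHI}_{n-1})\ \ge\ \mathsf{E}(\mathrm{eHI}_n)\ \ge\ \mathrm{MI},\qquad \mathrm{eHI}_n\to\mathrm{MI}. \tag{1}$$

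(The first inequality is printed the other way round in [2]. This is a misprint: their argument gives (1), and Section 4 shows that the printed direction fails.)

Their proof imports the convexity of the MI in the channel [4, Theorem 2.7.4]. It writes a histogram as the average of its $n$ leave-one-out versions, applies Jensen's inequality once for each inequality in (1), and then establishes the limit. A separate argument, based on Gibbs' inequality, gives $\mathrm{PI}\le\mathrm{MI}$ [2, Theorem 3].

**Contribution.** We show that the PI bound already contains what is needed for the inequalities in (1). Write $\Delta(\mathsf a,\mathsf b)$ for the PI of a model $\mathsf b$ against a device that leaks according to $\mathsf a$, and $\tilde{\mathsf e}_n$ for the histograms. Then

$$\mathsf E\,\Delta(\tilde{\mathsf e}_n,\tilde{\mathsf e}_n)\;=\;\mathsf E\,\Delta(\tilde{\mathsf e}_{n-1},\tilde{\mathsf e}_n)\;\le\;\mathsf E\,\Delta(\tilde{\mathsf e}_{n-1},\tilde{\mathsf e}_{n-1}).$$

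The equality holds because a histogram ignores the order of its samples. The inequality is $\mathrm{PI}\le\mathrm{MI}$, with the *old histograms playing the role of the device*. So the expected eHI is non-increasing. The law of large numbers identifies its limit as the MI, which it therefore bounds from above. Section 3 gives the details, starting from $\ln x\le x-1$.

**Related works.** The bounds are those of [2], and our proof of the PI bound is essentially theirs. What we contribute is the shorter route to (1).

Leave-one-out averaging is a classical way to prove such monotonicity, and appears as an exercise on empirical distributions in [4]. The closest argument to ours that we know is by Mak, Morton and Wood [7] (see also [10]). They show that the expected optimal value of a sampled stochastic program is monotone in the sample size, by splitting the objective into $n$ leave-one-out objectives and optimizing each separately. Our step can be viewed as a streamlining of theirs, in which a single comparison of two nested samples replaces the splitting. Another route is to show that convex functionals of empirical measures are reverse submartingales, as done in general by Manole and Ramdas [8, Theorem 4]. This yields more than monotone expectations, but requires convexity and conditioning on the exchangeable filtration.

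Our ingredients are all familiar. The two-argument notation, and the view of the eHI as a score on training data, follow the work of Masure et al. on the training information [9]. That all training points have the same expected loss is the usual step in comparing training and test errors [6, Exercise 2.9]. The consistency and bias of plug-in estimators are studied in [1, 11]. Finally, Chowdhury et al. [3] simplify leakage certification in a different sense, by replacing the HI and PI with a direct estimator of the MI.

## 2 Notations and background

**True distributions.** The secret $Y$ and the leakage $L$ take values in finite sets $\mathcal Y$ and $\mathcal L$. The prior $\mathsf p(y)>0$ is known and is never estimated. It is uniform in [2], but we do not need this. The unknown leakage distribution is $\mathsf p(l|y)$.

**Models.** A model $\mathsf a$ is a family of distributions $\mathsf a(\cdot|y)$ on $\mathcal L$, one for each $y$. In particular, $\mathsf p$ is a model. We set

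$$\mathsf a(l)=\sum_y \mathsf p(y)\,\mathsf a(l|y),\qquad \mathsf a(y|l)=\frac{\mathsf p(y)\,\mathsf a(l|y)}{\mathsf a(l)}.$$

If $\mathsf a(l)=0$, we let $\mathsf a(\cdot|l)$ be an arbitrary distribution on $\mathcal Y$.

**Sampling process.** The measurements $l_y(i)$, for $y\in\mathcal Y$ and $i\ge1$, are independent, and $l_y(i)$ has distribution $\mathsf p(\cdot|y)$. At stage $n$, the evaluator holds the first $n_y$ measurements for each $y$ (and likewise the first $k_y$ at stage $k$). These counts are fixed in advance. Each is positive, is non-decreasing in $n$, and tends to infinity. The reader may think of the balanced case $n_y=n$. The general case also lets $n$ be the total number of traces, from the point where every $y$ has been measured. The empirical model is

$$\tilde{\mathsf e}_n(l|y)=\frac{\#\{i\le n_y:\ l_y(i)=l\}}{n_y}.$$

**Mutual, Perceived and Hypothetical Information.** For two models $\mathsf a$ and $\mathsf b$, let

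$$\Delta(\mathsf a,\mathsf b)=\mathrm H(Y)+\sum_y\mathsf p(y)\sum_l\mathsf a(l|y)\log_2\mathsf b(y|l), \tag{2}$$

where terms with $\mathsf a(l|y)=0$ are omitted and $\log_2 0=-\infty$. The three metrics of [2, Equations 15, 17 and 19] are then

$$\mathrm{MI}(Y;L)=\Delta(\mathsf p,\mathsf p),\qquad \mathrm{PI}_n(Y;L)=\Delta(\mathsf p,\tilde{\mathsf m}_n),\qquad \mathrm{eHI}_n(Y;L)=\Delta(\tilde{\mathsf e}_n,\tilde{\mathsf e}_n),$$

where $\tilde{\mathsf m}_n$ is whichever model the evaluator has fitted. We often drop the argument $(Y;L)$. Substituting Bayes' rule into (2) gives the usual formula

$$\Delta(\mathsf a,\mathsf a)=\sum_{y,l}\mathsf p(y)\,\mathsf a(l|y)\log_2\mathsf a(l|y)-\sum_l\mathsf a(l)\log_2\mathsf a(l). \tag{3}$$

This is a bounded continuous function of $\mathsf a$, because $x\log_2x$ (with value $0$ at $0$) is bounded and continuous on $[0,1]$.

## 3 Theoretical bounds for the MI

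The only outside results used in the two theorems below are the strong law of large numbers and the bounded convergence theorem.

### 3.1 Technical lemma

We need one classical fact: no model scores better against a distribution than that distribution itself.

**Lemma 1 (Gibbs' inequality).** *Any two models satisfy $\Delta(\mathsf a,\mathsf b)\le\Delta(\mathsf a,\mathsf a)$.*

*Proof.* We use $\mathsf p(y)\mathsf a(l|y)=\mathsf a(l)\mathsf a(y|l)$ and $\ln x\le x-1$, which also holds at $x=0$. Summing over the pairs $(y,l)$ with $\mathsf a(l|y)>0$, we get

$$
\begin{aligned}
\ln 2\cdot\big(\Delta(\mathsf a,\mathsf b)-\Delta(\mathsf a,\mathsf a)\big)
&=\sum \mathsf a(l)\,\mathsf a(y|l)\ln\frac{\mathsf b(y|l)}{\mathsf a(y|l)}\\
&\le\sum \mathsf a(l)\,\mathsf b(y|l)-\sum \mathsf a(l)\,\mathsf a(y|l)\ \le\ 1-1=0. \qquad\square
\end{aligned}
$$

### 3.2 Upper bound from the eHI

**Theorem 1 (Bronchain et al. [2, Theorem 2]).** *For finite $\mathcal Y$ and $\mathcal L$, a known prior, and the sampling process of Section 2, any two stages $k\le n$ satisfy*

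$$\mathsf E\big(\mathrm{eHI}_k(Y;L)\big)\ \ge\ \mathsf E\big(\mathrm{eHI}_n(Y;L)\big)\ \ge\ \mathrm{MI}(Y;L).$$

*In addition, $\mathrm{eHI}_n\to\mathrm{MI}$ almost surely and $\mathsf E\,|\mathrm{eHI}_n-\mathrm{MI}|\to0$. In particular, the expected eHI converges monotonically to the MI.*

*Proof.* Score the model of stage $n$ on the measurements of stage $k\le n$:

$$\Delta(\tilde{\mathsf e}_k,\tilde{\mathsf e}_n)=\mathrm H(Y)+\sum_y\mathsf p(y)\cdot\frac1{k_y}\sum_{i=1}^{k_y}\log_2\tilde{\mathsf e}_n\big(y\,|\,l_y(i)\big). \tag{4}$$

Each logarithm is finite, since $l_y(i)$ is counted in $\tilde{\mathsf e}_n(\cdot|y)$. Permuting $l_y(1),\dots,l_y(n_y)$ changes neither $\tilde{\mathsf e}_n$ nor the joint distribution of the measurements. Hence $\mathsf E\log_2\tilde{\mathsf e}_n(y|l_y(i))$ is the same for all $i\le n_y$, and the expectation of (4) is the same for all $k\le n$. With Lemma 1, this gives

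$$\mathsf E(\mathrm{eHI}_n)=\mathsf E\,\Delta(\tilde{\mathsf e}_k,\tilde{\mathsf e}_n)\le\mathsf E\,\Delta(\tilde{\mathsf e}_k,\tilde{\mathsf e}_k)=\mathsf E(\mathrm{eHI}_k). \tag{5}$$

By the strong law of large numbers, $\tilde{\mathsf e}_n\to\mathsf p$ almost surely. Since (3) is continuous and bounded, $\mathrm{eHI}_n\to\mathrm{MI}$ almost surely, and also in mean by bounded convergence. Finally, a non-increasing sequence is never below its limit, so $\mathsf E(\mathrm{eHI}_n)\ge\mathrm{MI}$. $\square$

### 3.3 Lower bound from the PI

**Theorem 2 (Bronchain et al. [2, Theorem 3]).** *For finite $\mathcal Y$ and $\mathcal L$ and a known prior, every model $\tilde{\mathsf m}_n$ satisfies $\mathrm{PI}_n(Y;L)\le\mathrm{MI}(Y;L)$.*

*Proof.* Take $\mathsf a=\mathsf p$ and $\mathsf b=\tilde{\mathsf m}_n$ in Lemma 1. $\square$

Both theorems are now proved, and they depend on nothing that follows.

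**Additional observation.** Since (5) contains only one inequality, it is easy to see when further measurements strictly improve the bound.

**Proposition 1.** *In the setting of Theorem 1, let $n_y=n$ for all $y$. If there are $l$ and $y\ne y'$ with $0<\mathsf p(l|y)<1$ and $\mathsf p(l|y')>0$, then $\mathsf E(\mathrm{eHI}_n)$ is strictly decreasing. Otherwise, $\mathrm{eHI}_n=\mathrm{MI}$ almost surely for every $n$.*

*Proof.* In the first case, let $n\ge2$. With positive probability, $l_{y'}(1)=l$ and the first occurrence of $l$ among the measurements of $y$ has index $n$. On this event, $\mathsf a=\tilde{\mathsf e}_{n-1}$ and $\mathsf b=\tilde{\mathsf e}_n$ satisfy $\mathsf a(l|y)=0$ and $\mathsf a(l)\mathsf b(y|l)>0$. The sum $\sum\mathsf a(l)\mathsf b(y|l)$ in the proof of Lemma 1 then omits a positive term, so it is less than $1$. Thus (5) is strict for $k=n-1$.

In the second case, a value $y$ with non-deterministic leakage shares no leakage value with any other $y'$. Its term in (2) is then zero for both the MI and the eHI. A value $y$ with deterministic leakage $l$ shares it only with other deterministic values. Hence $\tilde{\mathsf e}_n(y|l)=\mathsf p(y|l)$, and its two terms again agree. $\square$

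### 3.4 Discussion of the proof and its scope

First, we compare what the different routes need for the two inequalities in (1). Each of them also needs a limit argument for the convergence claim.

| Route | Fact about the MI | Monotonicity | Bound on the MI |
|---|---|---|---|
| Bronchain et al. [2] | Convexity in the channel | Leave-one-out identity, then Jensen | Unbiased histograms, then Jensen |
| Via stochastic programming [7] | Lemma 1 | Leave-one-out identity, then exchange of maximum and sum | Exchange of maximum and expectation |
| Via reverse martingales [8] | Convexity in the channel | Exchangeable filtration, then the submartingale property | Unbiased histograms, then Jensen |
| This paper | Lemma 1 | Symmetry of the samples | Read off from the limit |

The other routes rely on the symmetry of the samples too, so the steps we remove are not replaced by any new tool.

Second, the theorems extend to a countable $\mathcal L$. Write $\Delta(\mathsf a,\mathsf a)=\mathrm H(Y)-\sum_l\mathsf a(l)h_{\mathsf a}(l)$, where $h_{\mathsf a}(l)\in[0,\log_2|\mathcal Y|]$ is the entropy of $\mathsf a(\cdot|l)$. This quantity is still bounded, and Lemma 1 and (5) are unchanged. For the limit, take $\mathsf a=\tilde{\mathsf e}_n$ and a finite set $F\subseteq\mathcal L$. Almost surely, the terms with $l\in F$ converge to those of $\mathsf p$. The remaining terms sum to at most $(1-\tilde{\mathsf e}_n(F))\log_2|\mathcal Y|$, which tends to $(1-\mathsf p(F))\log_2|\mathcal Y|$. Letting $F$ increase to $\mathcal L$ gives $\mathrm{eHI}_n\to\mathrm{MI}$ almost surely, and the proof ends as before.

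Third, discreteness cannot be dropped. If the leakages have densities, all measurements are almost surely distinct, so the raw empirical model has $\mathrm{eHI}_n=\mathrm H(Y)$ whatever the MI is. The kernel estimators mentioned informally in [2, Section 3.4] lie outside the theorem proved there, and we make no claim about them.

## 4 Confirmation on an exact example

We check the key equality on a case that can be computed by hand. Let $Y$ and $L$ be independent uniform bits, so that $\mathrm{MI}=0$, and let $n_y=n$.

For $n=1$, the eHI equals $1$ if the two measurements differ and $0$ otherwise. Hence $\mathsf E(\mathrm{eHI}_1)=\frac12$.

For $n=2$, the frequencies $\tilde{\mathsf e}_2(l=1|y=0)$ and $\tilde{\mathsf e}_2(l=1|y=1)$ differ by $0$, $\frac12$ or $1$, with probabilities $\frac38$, $\frac12$ and $\frac18$. The corresponding values of the eHI are $0$, $\frac32-\frac34\log_23$ and $1$. Hence

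$$\mathsf E(\mathrm{eHI}_2)=\tfrac78-\tfrac38\log_23\approx0.281.$$

Now score $\tilde{\mathsf e}_2$ on the first measurements only. The value $l_y(1)$ reappears $A$ times for the same $y$ and appears $B$ times for the other one, where $A\sim\mathrm{Bin}(1,\frac12)$ and $B\sim\mathrm{Bin}(2,\frac12)$ are independent. Thus

$$\mathsf E\,\Delta(\tilde{\mathsf e}_1,\tilde{\mathsf e}_2)=1+\mathsf E\log_2\frac{1+A}{1+A+B}=1+\tfrac12-\left(\tfrac58+\tfrac38\log_23\right)=\mathsf E(\mathrm{eHI}_2),$$

in agreement with (5).

The example also settles how the theorem must be read. Since $\mathsf E(\mathrm{eHI}_2)<\mathsf E(\mathrm{eHI}_1)$, the direction in (1) is the correct one. Moreover, monotonicity holds only in expectation: if the two first measurements agree and the two second ones differ, then $\mathrm{eHI}_1=0<\mathrm{eHI}_2$.

## 5 Conclusions

For discrete leakages, a known prior and prescribed numbers of independent measurements, both bounds of Bronchain et al. come from one inequality. Applied to the device, Gibbs' inequality puts the PI below the MI. Applied to an earlier histogram, it shows that the expected eHI cannot increase, and the law of large numbers turns this into an upper bound on the MI. As in [2], that upper bound is an average over profiling sets and does not certify an individual measurement campaign.
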